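# Short Proofs for Gaussian Process Bandits with Top-k Kendall Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian process bandits can learn top-k recommendations from one scalar reward per round. Yadav, Sheldon and Musco showed that the weighted convolutional Kendall kernel makes this efficient: its $t\times t$ kernel matrices can be applied to a vector in $\mathcal O(k^2t)$ time, and the resulting algorithm has sublinear regret. Their first proof splits the kernel into five sums and factors them separately. Their second invokes a general theorem on contextual bandits. We give short, self-contained proofs of both results. The first follows from one identity: the feature matrix of a top-k ranking is a $k\times k$ block plus a matrix of rank at most two. The second follows from a potential that bounds the estimation error, on every sample path, by a single scalar martingale.

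## 1 Introduction

In top-k recommendation, a learner repeatedly displays an ordered list of $k$ out of $n$ items. Under full-bandit feedback it observes one noisy reward for the entire list. There are $n!/(n-k)!$ lists, so information must be shared between them, and a Gaussian process (GP) with a kernel on rankings is a natural way to share it.

Jiao and Vert introduced the Kendall kernel and its convolutional extension to top-k rankings [7], and later its weighted variants [8]. Deshwal et al. [5] proved a Bayesian regret bound for the Kendall kernel on full rankings. Yadav et al. [14] combined weighting with convolution and proposed the GP-TopK algorithm. They call two results a main theorem: Theorem 1, on fast matrix-vector multiplication (MVM), and Theorem 3, on regret. We prove both, along with the running-time bound in their Theorem 2, and we keep their numbering.

We know of no proof of the MVM theorem other than the one in [14]. For the regret theorem, the difficult step is a confidence bound under martingale noise, which [14] imports through Krause and Ong [9]. There are several earlier routes to such bounds:

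- Srinivas et al. [13], following Dani et al. [4], use a truncated martingale, Freedman's inequality and an induction over confidence events.
- Abbasi-Yadkori et al. [1] integrate a family of supermartingales against a Gaussian. Their argument is short and their radius is often smaller than ours. However, it has an additive $\ln(1/\delta)$ term that the exploration schedule of [14] need not cover while the information gain is small.
- Martinez-Taboada et al. [10] come closest to our argument. They normalize by the current design matrix and use its monotonicity, as we do. They then apply a vector-valued inequality of Pinelis [11].

Our only concentration step for martingale noise is the scalar Azuma–Hoeffding calculation, which we include. Table 1 compares the ingredients.

**Table 1:** Ingredients of the proofs, including those of the results they cite.

| Step | Yadav et al. [14] | This work |
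|---|---|---|
| Kernel structure | Case analysis on the overlap of two rankings, giving five sums | One identity for one ranking |
| Fast MVM | Left and right feature vectors for each sum | Entries and row sums of one matrix |
| Confidence bound | Truncation, Freedman's inequality, induction [9, 13] | One telescoping inequality and Azuma–Hoeffding |
| Information gain | Greedy approximation, product-kernel bound, Gershgorin's theorem | AM–GM |

### 1.1 Contributions

Our first contribution is a sparse-plus-low-rank form of the top-k feature matrix (Claim 1). This form is preserved by linear combinations, so the MVM proof never needs to compare two rankings.

Our second contribution is an elementary confidence bound (Proposition 1) that fits under the prescribed exploration schedule in every round. It yields the regret theorem with no appeal to any bandit theorem or vector concentration inequality. The remaining regret steps are standard [1, 4, 13], and we prove them in full.

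We also resolve a discrepancy in [14]. The statement of its Theorem 3 omits a term $2B^2$ from one exploration schedule, although its proof includes that term. Our Theorem 3 uses the schedule from the proof. Claim 2 treats the printed schedule and shows why the term is needed.

### 1.2 Organization

Section 2 defines the kernels and states the decomposition. Section 3 gives the MVM algorithm, Section 4 treats the running time and regret of GP-TopK, and Section 5 discusses limitations. Appendices A and B contain all proofs.

## 2 Kendall Kernels as Matrix Inner Products

This section writes the kernels in matrix form, for full rankings in Section 2.1 and for top-k rankings in Section 2.2.

**Notations:** Let $n\ge2$, $1\le k\le n$ and $[n]=\{1,\dots,n\}$. A full ranking is a bijection $p:[n]\to[n]$, where $p(i)$ is the rank of item $i$. A top-k ranking $\pi\in\Pi^k$ is a tuple $(\pi(1),\dots,\pi(k))$ of distinct items, and $I_\pi$ is the set of those items. We write $\mathbf 1$ for the all-ones vector and $\langle A,M\rangle=\sum_{i,j}A(i,j)M(i,j)$.

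### 2.1 Matrices for Full Rankings

Fix any symmetric function $w:[n]^2\to\mathbb R$. For a full ranking $p$, define a skew-symmetric matrix $A_p$ by

$$A_p(i,j):=W(p(i),p(j)),\qquad W(a,b):=\operatorname{sgn}(b-a)\,w(a,b).$$

The product $A_p(i,j)A_q(i,j)$ multiplies the two weights of the pair $\{i,j\}$, with an extra minus sign when $p$ and $q$ order the pair differently. The weighted Kendall kernel with product-symmetric weights is the average of this product over pairs, that is, $\langle A_p,A_q\rangle/(n(n-1))$. Matrix embeddings of this kind are due to Jiao and Vert [8].

### 2.2 Matrices for Top-k Rankings

Let $E_\pi$ be the set of full rankings $p$ with $p(\pi(a))=a$ for all $a\le k$. The weighted convolutional Kendall (WCK) kernel of $\pi$ and $\rho$ is the average of the kernel above over $E_\pi\times E_\rho$. By bilinearity, it equals

$$K^r(\pi,\rho)=\frac{\langle A_\pi,A_\rho\rangle}{n(n-1)},\qquad A_\pi:=\frac1{|E_\pi|}\sum_{p\in E_\pi}A_p. \tag{1}$$

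The other two kernels of [14] are special cases. The convolutional Kendall (CK) kernel has $w\equiv1$. The top-k weighted Kendall (WK) kernel has $w(a,b)=0$ whenever $\max(a,b)>k$.

For $a\le k$, let $\bar w(a):=\frac1{n-k}\sum_{b>k}w(a,b)$, with $\bar w:=0$ if $k=n$. Define $u_\pi\in\mathbb R^n$ and $S_\pi\in\mathbb R^{n\times n}$ by

$$u_\pi(\pi(a)):=\bar w(a),\qquad S_\pi(\pi(a),\pi(b)):=W(a,b)-\bar w(a)+\bar w(b)\qquad(a,b\le k),$$

with all other entries zero.

**Claim 1.** *Every top-k ranking satisfies*

$$A_\pi=S_\pi+u_\pi\mathbf 1^\top-\mathbf 1u_\pi^\top. \tag{2}$$

Appendix A.1 gives the proof, which rests on the fact that all unranked items have the same column in $A_\pi$. The individual entries of $A_\pi$ also appear in [14, Claim 3]. Matrices of the form $u\mathbf 1^\top-\mathbf 1u^\top$ are the gradient flows of Jiang et al. [6]. They choose $u$ by orthogonal projection, whereas we choose it to leave a sparse remainder.

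## 3 Fast Matrix-Vector Multiplication from One Identity

This section applies Claim 1 to the kernel matrix $K^r_{X_t}$ of arbitrary top-k rankings $X_t=(\pi_1,\dots,\pi_t)$. Arithmetic operations and array accesses have unit cost. As in [14, Algorithm 2], the weights $w$ and their averages $\bar w$ are inputs.

**Algorithm 1** Multiplying the WCK Kernel Matrix by a Vector

**Input:** Rankings $\pi_1,\dots,\pi_t$ and a vector $v\in\mathbb R^t$.

1. Accumulate $S=\sum_l v_lS_{\pi_l}$, $\ s=\sum_l v_lS_{\pi_l}\mathbf 1$, $\ u=\sum_l v_lu_{\pi_l}$ and $m=\sum_l v_l\mathbf 1^\top u_{\pi_l}$.
2. For $\pi=\pi_1,\dots,\pi_t$, output

$$\frac1{n(n-1)}\Big[\sum_{i,j\in I_\pi}S_\pi(i,j)\big(S(i,j)+u(i)-u(j)\big)+2\sum_{i\in I_\pi}u_\pi(i)\big(s(i)+n\,u(i)-m\big)\Big].$$

**Theorem 1.** *For every symmetric $w$ and every list $X_t$ of $t$ top-k rankings, Algorithm 1 computes $K^r_{X_t}v$ in $\mathcal O(k^2t)$ time.*

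Appendix A.2 gives the proof. The two expressions in parentheses in Step 2 are an entry and a row sum of the matrix $\sum_l v_lA_{\pi_l}$, which is never formed.

## 4 Analysis of the GP-TopK Bandit Algorithm

This section recalls the algorithm of [14] and then states its running time and regret.

Let $\mathcal C\subseteq\mathbb R^c$ be the set of contexts, and let $\mathcal X=\mathcal C\times\Pi^k$. In round $t$, the learner sees $\mathbf c_t$, chooses $x_t=(\mathbf c_t,\pi_t)$ and receives $y_t=f(x_t)+\epsilon_t$. The history up to and including the choice of $x_t$ is denoted by $\mathcal F_{t-1}$. The cumulative regret is

$$R_T:=\sum_{t\le T}r_t,\qquad r_t:=\max_{\pi\in\Pi^k}f(\mathbf c_t,\pi)-f(x_t).$$

**Reward model and acquisition function.** The model is a centered GP with noise variance $\xi^2$ and kernel

$$K((\mathbf c,\pi),(\mathbf c',\rho)):=\mathbf c^\top\mathbf c'\,K^r(\pi,\rho).$$

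Let $K_{X_t}$ be the kernel matrix of $x_1,\dots,x_t$, and put $\mathbf k_x=(K(x,x_i))_{i\le t}$ and $\mathbf y=(y_i)_{i\le t}$. The posterior mean and variance are

$$\mu_t(x)=\mathbf k_x^\top(K_{X_t}+\xi^2I)^{-1}\mathbf y,\qquad \sigma_t^2(x)=K(x,x)-\mathbf k_x^\top(K_{X_t}+\xi^2I)^{-1}\mathbf k_x. \tag{3}$$

Given a schedule $(\beta_t)$, GP-TopK chooses $\pi_t$ to maximize $\mu_{t-1}(\mathbf c_t,\pi)+\sqrt{\beta_t}\,\sigma_{t-1}(\mathbf c_t,\pi)$.

**Computational complexity.** The implementation in [14] maximizes this function by local search and solves the linear systems in Equation 3 iteratively.

**Theorem 2.** *Suppose each linear solve uses a fixed number of iterations and each round uses $\ell$ acquisition evaluations. With the WK, CK or WCK kernel, $T$ rounds of GP-TopK take $\mathcal O(k^2c\ell T^2)$ time.*

Appendix B.1 deduces this from Theorem 1.

**Regret analysis.** As in [14], the regret analysis assumes exact maximization. Let $K(x,x)\le\kappa^2$ on $\mathcal X$. The analysis in [14] uses the normalization $\kappa=1$ of [9, 13]. Define

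$$\gamma_t:=\sup_{x_1,\dots,x_t\in\mathcal X}\tfrac12\ln\det(I+\xi^{-2}K_{X_t}),\qquad C_\kappa:=\frac{8\kappa^2}{\ln(1+\kappa^2/\xi^2)},\qquad d:=c\binom n2.$$

Points may repeat in the supremum, since arms may be played repeatedly. We write $\zeta(2)=\sum_{t\ge1}t^{-2}$ in order to reserve $\pi$ for rankings. Either of the following assumptions is enough.

**Assumption 1.** *The set $\mathcal C$ is finite, $f$ is drawn from the GP prior, and each $\epsilon_t$ is $\mathcal N(0,\xi^2)$, independently of $f$ and $\mathcal F_{t-1}$. Contexts depend on $f$ only through past observations.*

**Assumption 2.** *The set $\mathcal C$ is arbitrary, and $f$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of $K$. The noise satisfies $|\epsilon_t|\le\xi$ and $\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=0$.*

**Theorem 3.** *Let $\delta\in(0,1)$. Set $\beta_t=2\ln(|\mathcal C||\Pi^k|\zeta(2)t^2/\delta)$ under Assumption 1, and $\beta_t=2B^2+300\gamma_t\ln^3(t/\delta)$ under Assumption 2. With probability at least $1-\delta$, for all $T\ge1$,*

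$$R_T\le\sqrt{C_\kappa T\beta_T\gamma_T},\qquad\text{where}\qquad\gamma_T\le\frac d2\ln\Big(1+\frac{\kappa^2T}{d\xi^2}\Big). \tag{4}$$

*In particular, for $\kappa=1$, the regret under the two assumptions is respectively*

$$\tilde{\mathcal O}\Big(n\sqrt{C_1Tc\,\big(\ln|\mathcal C|+k+\ln(\zeta(2)T^2/\delta)\big)}\Big)\quad\text{and}\quad\tilde{\mathcal O}\Big(n\sqrt{C_1T\,\big(2B^2c+300n^2c^2\ln^3(T/\delta)\big)}\Big).$$

Here $\tilde{\mathcal O}$ hides powers of $\ln n$ and of the logarithm in Equation 4. Appendices B.2–B.4 give the proof. The next claim, proved in Appendix B.5, covers the schedule as it is printed in the statement in [14].

**Claim 2.** *Under Assumption 2, set $\beta_t=300\gamma_t\ln^3(t/\delta)$. Let $t_0$ be the number of integers $t\ge1$ with $125\gamma_t\ln^3(t/\delta)<B^2$, which is finite unless $K\equiv0$. Then the regret bound in Equation 4 holds with an additional term $2B\kappa t_0$, which does not depend on $T$. With no additional term, the $\tilde{\mathcal O}$ bound does not hold uniformly in $B$.*

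## 5 Discussion

The two main theorems use different properties of the kernel. Fast multiplication uses the symmetry among unranked items, which confines the dense part of $A_\pi$ to a rank-two term. The regret bound uses only the dimension and norm of the features, so it does not need Claim 1.

**Future Directions and Limitations.** We simplify the proofs and do not improve the rates. As in [14], the running-time bound assumes a fixed number of solver iterations, while the regret bound assumes exact inference and maximization. A single guarantee covering both remains to be proved. Our confidence argument uses boundedness of the noise, as Assumption 2 allows. For general sub-Gaussian noise one would use [1].

## A Kendall Kernels and Fast Multiplication – Omitted Details

This appendix proves the results of Sections 2 and 3:

- Section A.1 proves Claim 1.
- Section A.2 proves Theorem 1.

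### A.1 Decomposing the Feature Matrix

*Proof of Claim 1.* The two sides of Equation 2 agree on $I_\pi\times I_\pi$ by the definition of $S_\pi$. Both sides are skew-symmetric, so it remains to compare their columns $j\notin I_\pi$. On the right, such a column equals $u_\pi$.

On the left, let $p$ be uniform in $E_\pi$. The rank $p(j)$ is uniform in $\{k+1,\dots,n\}$, so $A_\pi(\pi(a),j)=\bar w(a)$. For $i\notin I_\pi$, exchanging the ranks of $i$ and $j$ preserves $E_\pi$ and negates $A_p(i,j)$, so $A_\pi(i,j)=0$. This column therefore also equals $u_\pi$. $\square$

### A.2 Multiplying by the Kernel Matrix

*Proof of Theorem 1.* Let $M=\sum_lv_lA_{\pi_l}$. By Equation 1, the entry of $K^r_{X_t}v$ belonging to $\pi$ is $\langle A_\pi,M\rangle/(n(n-1))$. Since $M$ is skew-symmetric, Claim 1 gives

$$\langle A_\pi,M\rangle=\langle S_\pi,M\rangle+2u_\pi^\top M\mathbf 1.$$

Claim 1 also gives $M=S+u\mathbf 1^\top-\mathbf 1u^\top$, and hence

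$$M(i,j)=S(i,j)+u(i)-u(j),\qquad(M\mathbf 1)(i)=s(i)+n\,u(i)-m.$$

Substituting these expressions yields the output of Step 2.

For each ranking $\pi_l$, both steps perform $\mathcal O(k^2)$ operations. They access only the cells of $S$, $s$ and $u$ indexed by $I_{\pi_l}\times I_{\pi_l}$ or $I_{\pi_l}$. A preliminary pass sets just these cells to zero, so no array is initialized in full. The total time is $\mathcal O(k^2t)$. $\square$

The arrays have $\mathcal O(n^2)$ addresses, of which $\mathcal O(k^2t)$ are used. Hash tables give $\mathcal O(k^2t)$ total space, with the same time bound in expectation.

## B Analysis of the GP-TopK Bandit Algorithm – Omitted Details

This appendix proves the results of Section 4:

- Section B.1 proves Theorem 2.
- Section B.2 writes the posterior in feature coordinates.
- Section B.3 proves the confidence bound.
- Section B.4 proves Theorem 3.
- Section B.5 proves Claim 2.

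### B.1 Running Time

*Proof of Theorem 2.* Let $D_a$ be the diagonal matrix holding coordinate $a$ of each observed context. Then

$$K_{X_t}=\sum_{a=1}^cD_aK^r_{X_t}D_a,$$

so one MVM costs $\mathcal O(ck^2t)$ by Theorem 1. Appending $x$ to $X_t$ and multiplying by the last unit vector produces $\mathbf k_x$ and $K(x,x)$. The solves in Equation 3 take a fixed number of further MVMs and vector operations. Round $t$ therefore costs $\mathcal O(\ell ck^2t)$, and summing over $t\le T$ gives the bound. $\square$

### B.2 Gaussian Process Regression in Feature Coordinates

Skew-symmetric $n\times n$ matrices form a space of dimension $\binom n2$. By Equation 1, in orthonormal coordinates,

$$K(x,x')=\phi(x)^\top\phi(x'),\qquad\phi(\mathbf c,\pi):=\frac{\mathbf c\otimes A_\pi}{\sqrt{n(n-1)}}\in\mathbb R^d.$$

We may therefore write $f(x)=\theta^\top\phi(x)$, with $\theta\sim\mathcal N(0,I)$ under Assumption 1 and $\|\theta\|\le B$ under Assumption 2. Put

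$$z_t:=\phi(x_t)/\xi,\qquad V_t:=I+\sum_{i\le t}z_iz_i^\top,\qquad\|v\|_t^2:=v^\top V_t^{-1}v,\qquad L_t:=\ln\det V_t.$$

Since $V_t\succeq V_{t-1}$, the norms $\|\cdot\|_t$ are nonincreasing in $t$.

Let $\Phi$ have columns $\phi(x_1),\dots,\phi(x_t)$. The identity $\Phi(\Phi^\top\Phi+\xi^2I)^{-1}=\xi^{-2}V_t^{-1}\Phi$ turns Equation 3 into

$$\mu_t(x)=\theta_t^\top\phi(x),\qquad\sigma_t(x)=\|\phi(x)\|_t,\qquad\text{where }\theta_t:=V_t^{-1}\sum_{i\le t}z_iy_i/\xi. \tag{5}$$

The matrices $\Phi\Phi^\top$ and $\Phi^\top\Phi$ have the same nonzero eigenvalues, so $L_t=\ln\det(I+\xi^{-2}K_{X_t})\le2\gamma_t$. This equality also shows that $\gamma_t$ is nondecreasing.

Finally, apply $\det(V\pm zz^\top)=(1\pm z^\top V^{-1}z)\det V$ once with $V=V_{t-1}$ and once with $V=V_t$. This gives

$$\Delta_t:=L_t-L_{t-1}=\ln\big(1+\sigma_{t-1}^2(x_t)/\xi^2\big)=-\ln\big(1-\|z_t\|_t^2\big)\ge\|z_t\|_t^2. \tag{6}$$

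### B.3 A Confidence Bound from One Scalar Martingale

We add the unused information gain to the squared error and take a square root. A potential of this shape, for a fixed Euclidean norm, appears in the minimax analysis of online linear games [2]. Deriving tail bounds from pathwise inequalities is the approach of [12], and [3] applies it to self-normalized martingales through online regression.

**Proposition 1.** *Under Assumption 2, fix $t\ge0$ and $\lambda>0$. With probability at least $1-e^{-\lambda}$, every $x\in\mathcal X$ satisfies*

$$|\mu_t(x)-f(x)|\le\Big(\sqrt{B^2+2\gamma_t}+2\sqrt{\gamma_t\lambda}\Big)\,\sigma_t(x).$$

*Proof.* Let $\eta_i=\epsilon_i/\xi\in[-1,1]$ and $m_i=-\theta+\sum_{j\le i}\eta_jz_j$. Equation 5 gives $\theta_t-\theta=V_t^{-1}m_t$. By Cauchy–Schwarz, $|\mu_t(x)-f(x)|\le\|m_t\|_t\,\sigma_t(x)$, so it suffices to bound $\|m_t\|_t$.

For $0\le i\le t$ we have $L_i\le2\gamma_t$, so we can define

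$$P_i:=\sqrt{\|m_i\|_i^2+2\gamma_t-L_i}\ \ge\ \|m_i\|_i.$$

Equation 6 gives $\|z_i\|_i^2\le\Delta_i$, and monotonicity gives $\|m_{i-1}\|_i\le\|m_{i-1}\|_{i-1}\le P_{i-1}$. By Cauchy–Schwarz, we can therefore write

$$z_i^\top V_i^{-1}m_{i-1}=g_iP_{i-1}\qquad\text{with }g_i^2\le\Delta_i,$$

taking $g_i=0$ if $P_{i-1}=0$. The coefficient $g_i$ is $\mathcal F_{i-1}$-measurable. Expanding $m_i=m_{i-1}+\eta_iz_i$ gives

$$P_i^2\le P_{i-1}^2+2\eta_ig_iP_{i-1}+\underbrace{\eta_i^2\|z_i\|_i^2-\Delta_i}_{\le0}.$$

Together with $2P_{i-1}P_i\le P_{i-1}^2+P_i^2$, this yields $P_i\le P_{i-1}+\eta_ig_i$. (If $P_{i-1}=0$, the display forces $P_i=0$.) Summing over $i$, on every sample path,

$$\|m_t\|_t\le\sqrt{B^2+2\gamma_t}+N,\qquad\text{where }N:=\sum_{i\le t}\eta_ig_i\ \text{ and }\ \sum_{i\le t}g_i^2\le L_t\le2\gamma_t.$$

It remains to bound the scalar $N$. If $\gamma_t=0$, then $N=0$. Otherwise, for $a>0$, convexity of the exponential gives

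$$\mathbb E[e^{a\eta_ig_i}\mid\mathcal F_{i-1}]\le\cosh(ag_i)\le e^{a^2g_i^2/2}.$$

Successive conditioning shows that $\mathbb E\exp(aN-\frac{a^2}2\sum_ig_i^2)\le1$, so $\mathbb E\,e^{aN}\le e^{a^2\gamma_t}$. Markov's inequality with $a=\sqrt{\lambda/\gamma_t}$ now gives $\Pr(N>2\sqrt{\gamma_t\lambda})\le e^{-\lambda}$. $\square$

### B.4 Regret Bound

*Proof of Theorem 3.* We first show that, with probability at least $1-\delta$,

$$|\mu_{t-1}(x)-f(x)|\le\sqrt{\beta_t}\,\sigma_{t-1}(x)\qquad\text{for all }t\ge1\text{ and }x\in\mathcal X. \tag{7}$$

**Under Assumption 1.** Given the past, the choice of each $x_i$ does not involve $\theta$. By Bayes' rule, the law of $\theta$ after $t-1$ rounds is thus $\mathcal N(\theta_{t-1},V_{t-1}^{-1})$. A standard normal variable $G$ satisfies $\Pr(|G|>r)\le e^{-r^2/2}$. Equation 7 therefore fails with probability at most $\sum_t|\mathcal X|e^{-\beta_t/2}=\delta$.

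**Under Assumption 2.** For $t=1$, we have $\mu_0=0$ and $|f(x)|\le B\sigma_0(x)$. For $t\ge2$, put $h=\ln(t/\delta)>2/3$ and apply Proposition 1 at time $t-1$ with $\lambda=2h$. The squared radius is at most

$$2B^2+(4+16h)\gamma_t\le2B^2+50\gamma_th^3, \tag{8}$$

which is at most $\beta_t$. The failure probabilities sum to $\sum_{t\ge2}\delta^2/t^2<\delta$.

**Summing the regret.** Suppose Equation 7 holds. By the choice of $\pi_t$,

$$\max_\pi f(\mathbf c_t,\pi)\le\mu_{t-1}(x_t)+\sqrt{\beta_t}\,\sigma_{t-1}(x_t)\le f(x_t)+2\sqrt{\beta_t}\,\sigma_{t-1}(x_t).$$

Since $\sigma_{t-1}^2(x_t)\le\kappa^2$, Equation 6 and concavity of the logarithm give $\sigma_{t-1}^2(x_t)\le C_\kappa\Delta_t/8$. The schedule is nondecreasing, so

$$R_T^2\le T\sum_{t\le T}r_t^2\le\tfrac12C_\kappa T\beta_TL_T\le C_\kappa T\beta_T\gamma_T.$$

**Bounding the information gain.** For any $T$ inputs, AM–GM applied to the eigenvalues of $V_T$ gives

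$$\det V_T\le\Big(\frac{\operatorname{tr}V_T}d\Big)^d\le\Big(1+\frac{\kappa^2T}{d\xi^2}\Big)^d.$$

This completes the proof of Equation 4. Substituting $d\le cn^2$ and $\ln|\Pi^k|\le k\ln n$ gives the two $\tilde{\mathcal O}$ bounds. $\square$

### B.5 The Schedule Without the Norm Term

*Proof of Claim 2.* For $t>t_0$, the right side of Equation 8 is at most $300\gamma_t\ln^3(t/\delta)$. The proof above therefore applies to these rounds. Each earlier round has regret at most $2B\kappa$, since $|f|\le B\kappa$. This proves the first assertion.

For the second, take the CK kernel with $n=3$, $k=1$, $\mathcal C=\{1\}$ and $\xi=1$, and let the noise be zero. By Claim 1, the kernel matrix of the three arms is $I-\frac13\mathbf 1\mathbf 1^\top$. Its RKHS consists of the vectors with sum zero, with the Euclidean norm. Fix $\delta$ and $T$, and put

$$b=3\sqrt{\beta_T},\qquad f=(b,\,2b,\,-3b),\qquad B=\sqrt{14}\,b.$$

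This choice is possible because the schedule does not depend on $B$.

All arms tie in the first round, and we label them so that arm 1 is chosen. After $t\ge1$ plays of arm 1, its posterior mean is $2tb/(3+2t)\ge2b/5>\sqrt{\beta_T}$. The other two arms have negative means and standard deviations at most 1. Arm 1 is therefore played in all $T$ rounds, and $R_T=bT$. For large $T$ we have $b\ge1$, so the $\tilde{\mathcal O}$ bound would give $R_T=\tilde{\mathcal O}(b\sqrt T)$, a contradiction. $\square$
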